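# Solving covering problems and the uncapacitated plant location problem on hyperbolic networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A metric space is $\delta$-hyperbolic if it satisfies the four-point condition of a tree up to an error $2\delta$. It is shown that Kolen's nesting property of neighborhood subtrees holds in such a space up to an error $4\delta$. This gives a greedy algorithm for the minimum cost covering, minimum cost operating and uncapacitated plant location problems. Its solution costs no more than the linear programming bound once each client's distance is discounted by $4\delta$, whatever the size of the instance.

In spaces of curvature at most $-1$ in the sense of CAT$(-1)$, a discount of $\ln 9$ suffices. Achieving any smaller constant is NP-hard, already in three-dimensional hyperbolic space. For the $p$-median problem without opening costs, the bound is reached with discount $8\delta$ and $p+\lfloor\log_2p\rfloor+1$ facilities. On the order of $\log p$ extra facilities may be needed to reach it, even on a tree.

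KEY WORDS & PHRASES: *location theory, minimum cost covering problem, uncapacitated plant location problem, p-median problem, Gromov hyperbolicity, duality*

## 1. INTRODUCTION

Suppose that a company must choose sites from which to supply its clients, and that each site has its own opening cost. If the roads form a tree, then the company is in a good position. KOLEN [14] showed that three versions of its problem can be solved greedily, that the optimum equals the linear programming bound, and that the dual solution divides the cost in a way to which no group of clients can object. The reason is geometric: two neighborhood subtrees through an endpoint of a longest path are nested. We ask how much of this survives when the distances are only nearly those of a tree.

Following GROMOV [11], a metric space is *$\delta$-hyperbolic* if any four points satisfy

$$d(a,b)+d(c,e)\le\max\{d(a,c)+d(b,e),\ d(a,e)+d(b,c)\}+2\delta. \tag{1.1}$$

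Trees have $\delta=0$. For $0<\delta\le1$, every set covering problem can be realized in such a space: put incident pairs at distance $1$ and all other pairs at distance $1+\delta$. Something must therefore be given up. We keep the cost exact and allow each client to travel an extra distance, called the *slack*.

For unit costs this was done by CHEPOI & ESTELLON [4]. They pierce a family of balls, enlarged by $O(\delta)$, with no more points than the size of a packing. Their approach was extended to quasiconvex sets by CHEPOI, DRAGAN & VAXÈS [3] and accelerated for $p$-centers by EDWARDS, KENNEDY & SANIEE [6]. DUCOFFE [5] treats a single center with weighted clients. These results do not allow opening costs, penalties or sums of transportation costs. For such problems, the best slack known to us comes from replacing the space by Gromov's approximating tree [11], and it is of order $\delta\log N$ for $N$ points.

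We will show that slack $4\delta$ suffices for all three problems of [14]. No tree is constructed, and $\delta$ need not be known. The greedy dual is that of [14], HOFFMAN, KOLEN & SAKAROVITCH [12] and FARBER [7]. Reaching a client through a chain of three incidences is familiar from the factor 3 algorithms of PLESNÍK [17], JAIN & VAZIRANI [13] and CHARIKAR & PANIGRAHY [1]. The new point is that one ordering of the clients and one of the facilities control every such chain up to an additive constant.

In Section 2 we put the problems into a common form. In Section 3 we prove the nesting property and the main theorem. In Section 4 we add a bound on the number of facilities. In Section 5 we show that the slack $\ln 9$ in hyperbolic space and the logarithm of Section 4 cannot be avoided. In Section 6 we interpret the dual solution and prove a converse for geodesic spaces. The NP-hardness proof is given in the Appendix.

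## 2. PROBLEM FORMULATION

Let $(X,d)$ be a metric space, for example the set of all points on a network. The *Gromov product* with respect to a point $o$ is
$$(x|y)_o=\tfrac12\bigl(d(o,x)+d(o,y)-d(x,y)\bigr).$$
We call $\eta\ge0$ a *chain constant* of $X$ if all points $o,x_0,\dots,x_3$ satisfy

$$(x_0|x_3)_o\ge\min\{(x_0|x_1)_o,\ (x_1|x_2)_o,\ (x_2|x_3)_o\}-\eta/2. \tag{2.1}$$

We use two cases.

* Condition (1.1) is equivalent to $(x|z)_o\ge\min\{(x|y)_o,(y|z)_o\}-\delta$ for all points. Applying this twice shows that $\eta=4\delta$ is a chain constant of a $\delta$-hyperbolic space.
* NICA & ŠPAKULA [16, Theorem 5.1] proved that $\exp(-(x|y)_o)$ satisfies the triangle inequality in every CAT$(-1)$ space. Such a space therefore has chain constant $\eta=2\ln3=\ln9$. This includes the hyperbolic spaces $\mathbb H^k$ of every dimension.

From now on $\eta$ denotes a chain constant of $X$. Running times assume that distances are given.

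Client $i$ $(i=1,\dots,n)$ has a position $v_i$, a *tolerance* $q_i\ge0$ and a *penalty* $\pi_i\in[0,\infty]$. Facility $j$ $(j=1,\dots,m)$ has a site $s_j$, a *radius* $r_j\ge0$ and a *cost* $c_j\ge0$. We say that $j$ *serves $i$ with slack $t$* if
$$d(v_i,s_j)\le q_i+r_j+t.$$
If no slack is mentioned, then $t=0$. Put $a_{ij}=1$ if $j$ serves $i$, and $a_{ij}=0$ otherwise. For a set $S$ of facilities define
$$C_t(S)=\sum_{j\in S}c_j+\sum\{\pi_i:\ \text{no } j\in S\text{ serves } i\text{ with slack } t\}.$$
With all tolerances zero, minimizing $C_0$ is the *minimum cost operating problem*. If in addition all penalties are infinite, it is the *minimum cost covering problem*. We assume that every client with infinite penalty is served by some facility.

Let $L$ be the common value of the relaxation

$$\min\Bigl\{\sum_jc_jx_j+\sum_i\pi_iz_i:\ \sum_ja_{ij}x_j+z_i\ge1\ \text{for all } i,\ \ x,z\ge0\Bigr\}, \tag{2.2}$$

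in which $z_i$ is omitted when $\pi_i=\infty$, and of its dual

$$\max\Bigl\{\sum_iy_i:\ \sum_iy_ia_{ij}\le c_j\ \text{for all } j,\ \ 0\le y_i\le\pi_i\Bigr\}. \tag{2.3}$$

Then $L\le C_0(S)$ for every $S$.

In the *uncapacitated plant location problem*, client $i$ has a nondecreasing transportation cost $f_i:[0,\infty)\to[0,\infty)$ with $f_i(0)=0$. The usual case is $f_i(\rho)=w_i\rho$. For nonempty $S$, let $d(v_i,S)$ be the distance from $v_i$ to the nearest site of $S$, and put
$$T_t(S)=\sum_{j\in S}c_j+\sum_if_i\bigl(\max\{0,\ d(v_i,S)-t\}\bigr).$$
The problem is to minimize $T_0$. Its *standard relaxation* minimizes $\sum_jc_jx_j+\sum_{i,j}f_i(d(v_i,s_j))\xi_{ij}$ subject to $\sum_j\xi_{ij}=1$ and $0\le\xi_{ij}\le x_j$.

We use the reformulation which [14] attributes to Tamir. Let $0=\rho_{i1}<\dots<\rho_{i,k(i)}$ be the distances from $v_i$ to the sites, with $0$ included. Replace client $i$ by clients $(i,k)$ at $v_i$ with tolerances $\rho_{ik}$. Their penalties are $f_i(\rho_{i,k+1})-f_i(\rho_{ik})$ for $k<k(i)$, and $\infty$ for $k=k(i)$. All radii are zero.

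**LEMMA 2.4.** *For nonempty $S$ we have $T_t(S)\le C_t(S)$, with equality if $t=0$. Every solution $(x,\xi)$ of the standard relaxation gives a solution $(x,z)$ of (2.2) of the same cost.*

PROOF. The clients $(i,k)$ not served with slack $t$ are those with $\rho_{ik}<d(v_i,S)-t$. Their penalties add up to $f_i(\rho)$, where $\rho$ is the least $\rho_{ik}$ that is at least $d(v_i,S)-t$. This proves the first statement. For the second, take $z_{ik}=\sum\{\xi_{ij}:d(v_i,s_j)>\rho_{ik}\}$. The constraints of (2.2) hold, and the penalties telescope in the same way. □

## 3. ALGORITHM

Choose any point $o$ and define
$$\alpha_i=q_i-d(o,v_i),\qquad \beta_j=r_j-d(o,s_j).$$
Number the clients and facilities so that $\alpha_1\le\dots\le\alpha_n$ and $\beta_1\le\dots\le\beta_m$. By the definition of the Gromov product, $j$ serves $i$ with slack $t$ if and only if

$$2(v_i|s_j)_o\ge-\alpha_i-\beta_j-t. \tag{3.1}$$

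**LEMMA 3.2.** *Let $i\le k$ and $j\le l$. Suppose that $j$ serves both $i$ and $k$ with slack $t$, and that $l$ serves $i$ with slack $t$. Then $l$ serves $k$ with slack $t+\eta$.*

PROOF. We have $\alpha_i\le\alpha_k$ and $\beta_j\le\beta_l$. By (3.1), each of the numbers
$$2(v_k|s_j)_o,\qquad 2(s_j|v_i)_o,\qquad 2(v_i|s_l)_o$$
is at least $-\alpha_k-\beta_l-t$. Apply (2.1) to the chain $v_k,s_j,v_i,s_l$. This gives $2(v_k|s_l)_o\ge-\alpha_k-\beta_l-t-\eta$, which is (3.1) for $k$ and $l$ with slack $t+\eta$. □

If all tolerances are zero, then client 1 is a client farthest from $o$. Of two balls containing this client, the later one, enlarged by $\eta$, contains all clients of the earlier one. This is the analogue of Theorem 3.5 of [14]. For $\eta=0$ the lemma says that $(a_{ij})$ has no submatrix $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$. For $\eta>0$ such submatrices may occur, but the zero in each of them is filled when slack $\eta$ is allowed. It turns out that filling them once is enough, so the errors do not accumulate.

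Call a client *paying* if its dual variable is positive.

**ALGORITHM 3.3.**

```
begin number the clients and facilities as above; ĉ := c; O := ∅;
      for i := 1 step 1 to n
      do y_i := min{π_i, min{ĉ_j : a_ij = 1}};
         ĉ_j := ĉ_j − y_i for all j with a_ij = 1
      od;
      for j := m step −1 to 1
      do if ĉ_j = 0 and j serves no paying client
            that is also served by a member of O
         then O := O ∪ {j} fi
      od
end
```

**THEOREM 3.4.** *Let $X$ have chain constant $\eta$. Algorithm 3.3 finds a feasible solution $y$ of (2.3) and a set $O$ with*
$$C_\eta(O)\le\sum_iy_i\le L.$$
*Apart from sorting, it takes $O(nm)$ time. In particular, the inequality holds with $\eta=4\delta$ in a $\delta$-hyperbolic space and with $\eta=\ln9$ in a CAT$(-1)$ space.*

PROOF. The residual costs $\hat c_j$ remain nonnegative, so $y$ is feasible and $\sum_iy_i\le L$.

We claim that every client $k$ with $y_k<\pi_k$ is served by $O$ with slack $\eta$. Some facility $j$ serving $k$ has $\hat c_j=0$ at the end of step $k$ of the first loop. Every later client served by $j$ receives dual value zero. Hence all paying clients served by $j$ have index at most $k$.

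If $j\in O$, the claim holds. Otherwise $j$ was rejected because of a facility $l\in O$ with $l>j$ and a paying client $i$ served by both. Then $i\le k$, and Lemma 3.2 with $t=0$ proves the claim.

Let $I_1$ be the set of clients served by $O$ without slack. Each $j\in O$ satisfies $c_j=\sum_iy_ia_{ij}$, and no paying client is served by two members of $O$. Therefore
$$\sum_{j\in O}c_j=\sum_{i\in I_1}y_i.$$
Let $I_2$ be the set of clients not served by $O$ with slack $\eta$. By the claim, $\pi_i=y_i$ for $i\in I_2$. Since $I_1$ and $I_2$ are disjoint, $C_\eta(O)\le\sum_iy_i$.

The first loop takes $O(m)$ time per client. If we mark the paying clients served so far, the second takes $O(n)$ time per facility. □

**COROLLARY 3.5.** *For the uncapacitated plant location problem, one can find in $O(nm^2)$ time, apart from sorting, a set $O$ such that $T_\eta(O)$ is at most the value of the standard relaxation. If $f_i(\rho)=w_i\rho$, then $T_0(O)$ exceeds this value by at most $\eta\sum_iw_i$.*

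PROOF. The reformulation has at most $n(m+1)$ clients. The infinite penalties force $O\ne\emptyset$. Apply Theorem 3.4 and Lemma 2.4. In the linear case, $T_0(O)\le T_\eta(O)+\eta\sum_iw_i$. □

For $\eta=0$ we recover the exact results and the $O(n^2)$ and $O(n^3)$ time bounds of [14].

## 4. THE $p$-MEDIAN PROBLEM

In this section all costs $c_j$ are zero, all penalties are finite, and an integer $p$ with $1\le p<m$ is given. Let $L_p$ be the value of (2.2) with the extra constraint $\sum_jx_j\le p$, and put $D=\sum_i\pi_i$.

Minimizing $C_0(S)$ subject to $|S|\le p$ is the *maximal covering problem*. The *$p$-median problem*, with arbitrary nondecreasing $f_i$, is a special case. Indeed, the clients $(i,k(i))$ of Lemma 2.4 are served by every nonempty set and can be deleted, and an empty solution can be replaced by any single facility. By that lemma, $L_p$ is at most the value of the standard $p$-median relaxation.

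On a tree the $p$-median problem is solved by dynamic programming (TAMIR [18]), but its relaxation is not exact (see LI & SVENSSON [15]). We show that a few extra facilities close the gap.

**THEOREM 4.1.** *Let $X$ have chain constant $\eta$. There is a set $S$ with*
$$|S|\le p+\lfloor\log_2p\rfloor+1\qquad\text{and}\qquad C_{2\eta}(S)\le L_p.$$
*If the penalties are rational, such a set can be found in polynomial time.*

As in [13], we first find two solutions whose average size is $p$. In [15] two such solutions are combined along stars, at the loss of a constant factor. Lemma 3.2 lets us combine them along a forest without loss in cost. A *cover* of a forest is a set of nodes that meets every edge.

**LEMMA 4.2.** *Let $F$ be a forest with bipartition $U_1,U_2$ and node weights $\omega\ge0$. Suppose that $|U_1|\le p$ and $\theta|U_1|+(1-\theta)|U_2|=p$, where $0\le\theta\le1$. One can find in polynomial time a cover $Z$ with*
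$$|Z|\le p+\lfloor\log_2p\rfloor+1,\qquad \omega(Z)\ge\theta\,\omega(U_1)+(1-\theta)\,\omega(U_2).$$

PROOF. Start with $x=\theta$ on $U_1$ and $x=1-\theta$ on $U_2$. A *piece* is a component of the subforest induced by the nodes with $0<x_f<1$. We maintain three properties:

* $x_f+x_g\ge1$ for each edge $fg$;
* on each piece $K$, the vector $x$ has a constant value $\theta_K$ on $U_1$ and the value $1-\theta_K$ on $U_2$;
* every node outside a piece and adjacent to it has value 1.

Thus each $\theta_K$ may be moved freely in $[0,1]$. We repeat the following steps until $x$ is integral.

*Step (a): there are at least two pieces.* Take two of them. There is a nonzero direction in which their two parameters can move while $\sum_fx_f$ stays fixed. Choose its sign so that $\sum_f\omega_fx_f$ does not decrease, and move until one of the pieces becomes integral.

*Step (b): there is exactly one piece.* Let it contain $k$ nodes of $U_1$. If $k=0$, the piece is a single node, and we raise its value to 1. Otherwise choose a centroid, that is, a node whose deletion leaves components with at most $k/2$ nodes of $U_1$ each. Raise its value to 1.

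Each step preserves the three properties, reduces the number of fractional nodes, and does not decrease the weight. Since initially $|U_1|\le p$, no piece contains a node of $U_1$ after $\lfloor\log_2p\rfloor+1$ steps (b). At most one more step (b) follows. Each step (b) increases $\sum_fx_f$ by less than 1. The final cover therefore has fewer than $p+\lfloor\log_2p\rfloor+2$ nodes. □

PROOF OF THEOREM 4.1. We may assume $D>0$. Fix $\varepsilon>0$. Call a pair $(\lambda,S)$ with $\lambda\ge0$ *good* if
$$C_\eta(S)+\lambda|S|\le L_p+\lambda p.$$
If every facility is given cost $\lambda$, then (2.2) has value at most $L_p+\lambda p$. So Theorem 3.4 supplies a good pair for every $\lambda$. The pairs $(D,\emptyset)$ and $(0,\{1,\dots,m\})$ are also good.

Starting from these two, bisection gives good pairs $(\lambda_1,S_1)$ and $(\lambda_2,S_2)$ with
$$|S_1|\le p<|S_2|,\qquad 0\le\lambda_1-\lambda_2\le\varepsilon/p.$$
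Choose $\theta$ with $\theta|S_1|+(1-\theta)|S_2|=p$. Since $\theta(p-|S_1|)=(1-\theta)(|S_2|-p)\le p$, averaging the two inequalities gives

$$\theta\,C_\eta(S_1)+(1-\theta)\,C_\eta(S_2)\le L_p+\varepsilon. \tag{4.3}$$

Let $U_1,U_2$ be disjoint copies of $S_1,S_2$. Order their nodes by the facility numbering of Section 3, breaking ties arbitrarily. All weights $\omega$ start at zero. Divide the clients according to service with slack $\eta$.

* Let $D_0$ be the total penalty of the clients served by neither set.
* For a client served by just one set, choose a serving node and add the penalty to the weight of that node.
* For a client served by both sets, choose a serving node in each. Call this pair the *link* of the client.

Then $C_\eta(S_1)=D_0+\omega(U_2)$ and $C_\eta(S_2)=D_0+\omega(U_1)$.

For each node $f$, consider the links whose lower end is $f$. If there are any, keep the one belonging to the client of smallest index. The kept links form a forest $F$, since the lowest node of a cycle would be the lower end of two of them. Let $Z$ be the cover given by Lemma 4.2, and let $S$ consist of the facilities with a copy in $Z$.

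Suppose that client $k$ has a link with lower end $f$. If $f\in Z$, then $S$ serves $k$ with slack $\eta$. Otherwise the link $\{f,h\}$ kept for $f$ has $h\in Z$. This link belongs to a client $i\le k$, and $h$ comes after $f$. By Lemma 3.2 with $t=\eta$, facility $h$ serves $k$ with slack $2\eta$.

Thus $S$ serves every client with a link with slack $2\eta$, and
$$C_{2\eta}(S)\le D_0+\omega(U_1)+\omega(U_2)-\omega(Z)\le D_0+(1-\theta)\,\omega(U_1)+\theta\,\omega(U_2).$$
The right side equals the left side of (4.3), so $C_{2\eta}(S)\le L_p+\varepsilon$.

There are finitely many sets $S$, so one of them works for $\varepsilon=0$. If the penalties are rational, then $L_p$ and all values $C_{2\eta}(S)$ have polynomial encoding length. Hence some $\varepsilon$ of polynomial encoding length already forces $C_{2\eta}(S)\le L_p$, and the bisection takes polynomially many steps. □

## 5. EXAMPLES

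### 5.1. The slack in hyperbolic space

**EXAMPLE 5.1.1.** Let $N\ge3$ be odd. Inscribe a regular $2N$-gon in a circle of radius $R$ in $\mathbb H^2$. The distance $d_k$ between vertices $k$ steps apart satisfies
$$\sinh(d_k/2)=\sinh R\,\sin\frac{k\pi}{2N}.$$
Place clients and facilities alternately at the vertices. Give the clients tolerance zero and infinite penalty, and give the facilities unit cost and radius $d_1$.

The solution $x_j=\frac12$ shows that $L\le N/2$. With slack less than $d_3-d_1$, each facility serves only two clients, so $(N+1)/2$ facilities are needed. If first $R\to\infty$ and then $N\to\infty$, then $d_3-d_1$ tends to $2\ln3$. Hence the constant $\ln9$ in Theorem 3.4 cannot be lowered. □

The plane $\mathbb H^2$ is $(\ln2)$-hyperbolic [16, Corollary 5.4]. The best coefficient of $\delta$ in Theorem 3.4 therefore lies between $2\log_23\approx3.17$ and $4$. We have not determined it.

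The barrier $\ln 9$ remains if we compare with the integer optimum and allow any polynomial algorithm. In the *$p$-supplier problem*, one chooses at most $p$ of the given sites so as to minimize the largest distance from a client to its nearest chosen site.

**THEOREM 5.1.2.** *Consider the $p$-supplier problem for rational points in the upper half-space model of $\mathbb H^3$. A solution within additive error $\ln9$ can be found in polynomial time. For every fixed $t<\ln9$, finding a solution within additive error $t$ is NP-hard.*

For the first statement, take unit costs, zero tolerances and infinite penalties. Try as common radius each client-site distance for which covering is feasible, and keep the least one for which Algorithm 3.3 opens at most $p$ facilities. At the optimal radius we have $L\le p$, so Theorem 3.4 gives the bound. Only comparisons of distances are needed, and their hyperbolic cosines are rational if $o$ is a client. The second statement is proved in the Appendix.

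The same reduction shows that, unless P = NP, no polynomial algorithm for the covering problem in $\mathbb H^3$ guarantees $C_t(O)\le\min_SC_0(S)$ with a fixed $t<\ln9$.

### 5.2. The number of extra facilities

**THEOREM 5.2.1.** *For infinitely many $p$ there is a $p$-median problem on a tree, with linear transportation costs, in which every solution costing no more than the standard relaxation has more than $p+(\log_2p-5)/16$ facilities.*

PROOF. Let $k$ be a positive multiple of 3. Take the complete binary tree of height $2k$, with edges of length 2 and a site at each node. Put a client of weight 1 at the midpoint of each edge and at each leaf, and a client of weight $\frac12$ at the root.

Let $U_1$ and $U_2$ be the sets of nodes of odd and even height, the leaves having height zero. For a nonempty set $S$ of nodes, call an edge *bad* if it does not have exactly one end in $S$. Let $b(S)$ be the number of bad edges.

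Distribute the amount $3|S|$ over the clients as follows. Each node of $S$ gives 1 to each incident edge. In addition, a leaf of $S$ gives 2 to its own client, and the root, if in $S$, gives 1 to its own client. Now add each client's transportation cost to what it receives. The total is 2 for an edge that is not bad and at least 3 for a bad edge. It is at least 2 for a leaf and at least 1 for the root. Hence, with a constant $B$,
$$T_0(S)+3|S|\ge B+b(S),$$
and for $S=U_1$ and $S=U_2$ the left side equals $B$.

Mixing these two solutions shows that the relaxation has value at most $B-3p$ whenever $|U_1|\le p\le|U_2|$. So if $S$ costs no more than the relaxation and $|S|=p+e$, then $0\le b(S)\le3e$.

Give the nodes of $U_2$ sign $+1$ and those of $U_1$ sign $-1$. The full subtree below a node of height $j$, including that node, has signed size
$$2^j-2^{j-1}+\dots+(-1)^j=\frac{2^{j+1}+(-1)^j}{3}.$$
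The symmetric difference $A$ of $S$ and $U_1$ has signed size $|S|-|U_1|$. The edges with exactly one end in $A$ are the bad edges. The indicator of $A$ is therefore a signed sum of indicators of full subtrees, one for each bad edge and possibly one for the root.

It follows that $3(|S|-|U_1|)$ is a sum of at most $2(3e+1)$ terms of the form $\pm2^j$. Subtracting $3e=e\cdot2+e\cdot1$, we see that $3(p-|U_1|)$ is a sum of at most $8e+2$ such terms.

Choose $p=|U_1|+(4^k-1)/9$. This is an integer because 3 divides $k$. It is at most $|U_2|$ because $|U_2|-|U_1|=(2^{2k+1}+1)/3$. The binary expansion of $3(p-|U_1|)=(4^k-1)/3$ is $1010\cdots01$, with $k$ blocks of ones.

Adding or subtracting a power of two increases the number of blocks of a nonnegative integer by at most one, provided the result is nonnegative. Performing the additions first, we obtain $k\le8e+2$. Since $\log_2p<2k+1$, the theorem follows. □

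Thus the logarithm in Theorem 4.1 is necessary for a comparison with $L_p$, even when $\eta=0$. We leave open whether a polynomial algorithm can match the integer optimum with exactly $p$ facilities and slack $O(\delta)$.

## 6. INTERPRETATION OF DUAL PROBLEMS

Let $v(I)$ be the optimal cost, without slack, when only the clients in $I$ are present. As in [14], a vector of contributions is *acceptable* if no group $I$ is charged more than $v(I)$. Off trees, acceptable contributions may fail to cover the total cost, as in Example 5.1.1. They do, however, pay for a solution with slack.

**COROLLARY 6.1.** *For each of the three location problems, Algorithm 3.3 gives acceptable contributions that pay in full for the set $O$ with slack $\eta$. For plant location with $f_i(\rho)=w_i\rho$, their sum falls short of the optimal cost without slack by at most $\eta\sum_iw_i$.*

PROOF. Charge client $i$ the amount $y_i$, or $\sum_ky_{ik}$ in the plant location problem. The restriction of $y$ to a group is feasible in the dual problem of that group. Weak duality and Lemma 2.4 show that the charges are acceptable. The remaining statements follow from Theorem 3.4 and the proof of Corollary 3.5. □

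Finally we show that hyperbolicity is the right hypothesis. A space is *geodesic* if any two points are joined by a path whose length is their distance; networks are geodesic. For a different characterization of hyperbolicity in terms of balls, see CHATTERJI & NIBLO [2].

**THEOREM 6.2.** *Let $X$ be geodesic and $t\ge0$. Suppose that every instance of Section 2 in $X$ with three clients, three facilities, unit costs and infinite penalties has a set $S$ with $C_t(S)\le L$. Then $X$ is $3t$-hyperbolic.*

PROOF. If each of three facilities serves a different pair of the three clients, then $L\le\frac32$. The hypothesis then gives:

$(*)$ one of the facilities serves the remaining client with slack $t$.

Fix points $a,b$ and a shortest path $P$ between them. For a third point $c$, put
$$A=(b|c)_a,\qquad B=(a|c)_b,\qquad G=(a|b)_c.$$
The sides of the triangle $abc$ have lengths $A+B$, $A+G$ and $B+G$. Let $u$ be the point of $P$ at distance $A$ from $a$. We claim that

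$$d(c,u)\le G+3t. \tag{6.3}$$

Place clients at $a,b,c$ with tolerances $A,B,G$. Place facilities of radius zero at $u$ and at the corresponding division points of the other two sides. By $(*)$, either $d(c,u)\le G+t$, or one of the other division points $u'$ satisfies
$$d(c,u')=G,\qquad d(a,u')\le A+t,\qquad d(b,u')\le B+t.$$
In the second case it suffices to show that $d(u,u')\le3t$. If $\min\{A,B\}\le t$, this follows by going through $a$ or $b$.

Otherwise take $s$ with $t<s\le\min\{A,B\}$. Place clients at $a,b,u$ with tolerances $A-s,\ B-s,\ 0$. Place a facility of radius $s+t$ at $u'$; it serves $a$ and $b$. Place facilities of radius $s/2$ at the two points of $P$ at distance $s/2$ from $u$. Each of these serves $u$ and one end of $P$, and needs slack $s>t$ to serve the other end. Hence $(*)$ gives $d(u,u')\le s+2t$. Letting $s$ decrease to $t$ proves (6.3).

Now take two points $c,e$, named so that $(b|c)_a\ge(b|e)_a$. Going from $c$ to $e$ through their points on $P$, and using (6.3) twice, we get
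$$d(c,e)\le(a|b)_c+(b|c)_a-(b|e)_a+(a|b)_e+6t=d(a,c)+d(b,e)-d(a,b)+6t.$$
This implies (1.1) with $\delta=3t$. □

If $\delta$ is the least hyperbolicity constant of a network, then the infimum of the slacks that restore strong duality for all instances on it lies between $\delta/3$ and $4\delta$.

## APPENDIX

We prove the hardness statement of Theorem 5.1.2. We reduce from vertex cover in planar graphs, which is NP-complete (GAREY, JOHNSON & STOCKMEYER [10]). Replacing edges by chains of points is the method of FEDER & GREENE [8]. Here the spacing along a chain varies, and the variation is absorbed by the height of the points in $\mathbb H^3$.

Fix an integer $K\ge4$ such that $\kappa_0=3(1-2/K)^2$ satisfies $2\ln\kappa_0>t$.

Let $H$ be a planar graph. Draw it with straight edges on an integer grid of polynomial size (DE FRAYSSEIX, PACH & POLLACK [9]). The angles between adjacent edges, and the distances between disjoint vertices or edges, are at least inverse polynomial. We can therefore choose a polynomially bounded integer $M\ge K$, and then magnify the drawing by a polynomial factor, so that two properties hold.

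*Property 1.* Each vertex is at distance at least $10M$ from every other vertex and from every edge not incident with it.

*Property 2.* Two points on different edges, both at distance at least $M$ from all vertices, are at distance at least 3 from each other.

Consider an edge $PQ$ of length $\ell$. For $N\equiv2\pmod4$ with $N\ge2K$, put
$$g_k=\min\{k,\ K,\ N-k\},\qquad k=1,\dots,N-1.$$
A *chain* consists of points $x_1,\dots,x_{N-1}$ in order on a line, with $|x_k-x_{k+1}|=1/(g_kg_{k+1})$. Its length is
$$2(1-1/K)+(N-2K)/K^2.$$
Increasing $N$ by 4 changes this by less than 1. So we can choose a polynomially bounded $N$ for which the length lies in $[\ell-2M-2,\ \ell-2M]$.

Center the chain on $PQ$. Its ends are then at distance between $M$ and $M+1$ from $P$ and $Q$ respectively. Its middle part, from $x_K$ to $x_{N-K}$, has length at least $8M-4\ge3$.

The points $x_k$ with $k$ odd are clients. The points $x_k$ with $k$ even and the vertices of $H$ are sites. Two points are *neighbors* if they are consecutive in a sequence $P,x_1,\dots,x_{N-1},Q$. Put $w(x_k)=1/g_k$, put $w(P)=M+1$ for every vertex $P$, and define
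$$\kappa(x,y)=\frac{|x-y|}{w(x)w(y)}.$$

**LEMMA A.1.** *Let $u$ be a client and $s$ a site. If they are neighbors, then $\kappa(u,s)\le1$. Otherwise $\kappa(u,s)\ge\kappa_0$.*

PROOF. The first statement holds by construction. Suppose that $u$ and $s$ are not neighbors.

*Case 1: $s$ is a vertex of $H$.* If $u$ is not an end of its chain, then $w(u)\le\frac13$ and $|u-s|\ge M$. Hence $\kappa\ge3M/(M+1)\ge\kappa_0$. If $u$ is an end of its chain, then it is within $M+1$ of a vertex other than $s$. Hence $\kappa\ge(9M-1)/(M+1)\ge3$.

*Case 2: $u$ and $s$ lie on different chains.* Both weights are at most 1, so $\kappa\ge3$ by Property 2.

*Case 3: $u$ and $s$ are the points $x_k,x_l$ of one chain, with $l\ge k+3$.* Suppose first that $k\ge K-2$ and $l\le N-K+2$. Then $g_k,g_l\ge K-2$ and $|x_k-x_l|\ge3/K^2$, so $\kappa\ge\kappa_0$.

Otherwise we may assume by symmetry that $k\le K-3$. If $l>N-K$, then the whole middle part lies between the two points, and $\kappa\ge3$. If $l\le N-K$, then $g_k=k$, $g_l\ge k+3$, and
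$$|x_k-x_l|\ge\frac1k-\frac1{k+3}=\frac3{k(k+3)}.$$
Again $\kappa\ge3$. □

Lift each point $x$ to the point $(x,\tau w(x)^2)$ of the upper half-space, where $\tau>0$. The hyperbolic distance $d$ between the lifts of $x$ and $y$ satisfies
$$2\cosh d=\frac{\kappa(x,y)^2}{\tau^2}+\frac{w(x)^2}{w(y)^2}+\frac{w(y)^2}{w(x)^2}.$$
No ratio of weights exceeds $W=K(M+1)$. Therefore
$$\kappa^2/\tau^2\le e^d\le\kappa^2/\tau^2+2W^2.$$
Put $R=-2\ln\tau$. By Lemma A.1, neighbors are at distance at most $R+\ln(1+2\tau^2W^2)$, and every other client-site distance is at least $R+2\ln\kappa_0$.

For a sufficiently small inverse polynomial $\tau$, these two bounds differ by more than $t$ plus a fixed positive margin. All heights are at least inverse polynomial. We can thus round the coordinates to rationals of polynomial encoding length and keep the difference greater than $t$.

Regard the sites as vertices and each client as an edge joining its two neighbors. The resulting graph $H'$ arises from $H$ by inserting the even number $N/2-1$ of new vertices into each edge, where $N$ depends on the edge. Inserting two vertices into an edge raises the vertex cover number by exactly one. So it is NP-hard to decide whether $H'$ has a vertex cover of a given size $p$.

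If it has one, then the optimal $p$-supplier radius is at most the largest distance between neighbors. Every solution within additive error $t$ must then serve each client from a neighbor, and so is a vertex cover of $H'$. If it has none, then no solution is a vertex cover. An algorithm with additive error $t$ therefore decides the question. □

## REFERENCES

[1] CHARIKAR, M. & R. PANIGRAHY (2004) Clustering to minimize the sum of cluster diameters. *J. Comput. System Sci. 68*, 417-441.

[2] CHATTERJI, I. & G.A. NIBLO (2007) A characterization of hyperbolic spaces. *Groups Geom. Dyn. 1*, 281-299.

[3] CHEPOI, V., F.F. DRAGAN & Y. VAXÈS (2017) Core congestion is inherent in hyperbolic networks. *Proc. SODA 2017*; arXiv:1605.03059.

[4] CHEPOI, V. & B. ESTELLON (2007) Packing and covering δ-hyperbolic spaces by balls. *Proc. APPROX-RANDOM 2007*, 59-73.

[5] DUCOFFE, G. (2026) Beyond trees: the weighted center problem on Gromov hyperbolic graphs. *Proc. ESA 2026*, LIPIcs 388, article 133.

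[6] EDWARDS, K., W.S. KENNEDY & I. SANIEE (2016) Fast approximation algorithms for p-centres in large δ-hyperbolic graphs. arXiv:1604.07359.

[7] FARBER, M. (1984) Domination, independent domination, and duality in strongly chordal graphs. *Discrete Appl. Math. 7*, 115-130.

[8] FEDER, T. & D.H. GREENE (1988) Optimal algorithms for approximate clustering. *Proc. STOC 1988*, 434-444.

[9] DE FRAYSSEIX, H., J. PACH & R. POLLACK (1990) How to draw a planar graph on a grid. *Combinatorica 10*, 41-51.

[10] GAREY, M.R., D.S. JOHNSON & L. STOCKMEYER (1976) Some simplified NP-complete graph problems. *Theoret. Comput. Sci. 1*, 237-267.

[11] GROMOV, M. (1987) Hyperbolic groups. In *Essays in Group Theory* (Springer, New York), 75-263.

[12] HOFFMAN, A.J., A.W.J. KOLEN & M. SAKAROVITCH (1985) Totally-balanced and greedy matrices. *SIAM J. Algebraic Discrete Methods 6*, 721-730.

[13] JAIN, K. & V.V. VAZIRANI (2001) Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM 48*, 274-296.

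[14] KOLEN, A.W.J. (1982) Solving covering problems and the uncapacitated plant location problem on trees. Report BW 163/82, Mathematisch Centrum, Amsterdam.

[15] LI, S. & O. SVENSSON (2016) Approximating k-median via pseudo-approximation. *SIAM J. Comput. 45*, 530-547.

[16] NICA, B. & J. ŠPAKULA (2016) Strong hyperbolicity. *Groups Geom. Dyn. 10*, 951-964; arXiv:1408.0250.

[17] PLESNÍK, J. (1987) A heuristic for the p-center problem in graphs. *Discrete Appl. Math. 17*, 263-268.

[18] TAMIR, A. (1996) An O(pn²) algorithm for the p-median and related problems on tree graphs. *Oper. Res. Lett. 19*, 59-64.
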